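# A Prophet Inequality for Online Friends Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents arrive one at a time and must be placed irrevocably in coalitions of size at most $\alpha$, so that many pairs of friends end up together. Friendships are independent, their probabilities are known in advance, and each agent recognizes her friends among the earlier arrivals. We ask how well an online algorithm can compete with the best partition in hindsight. If an adversary fixes the arrival order, the optimal competitive ratio is $\Theta(\alpha)$, just as without predictions. The answer changes once the order, drawn independently of the friendships, gives each of any two agents a constant chance of arriving first. Reversing the adversary's order on a fair coin suffices. A posted-price algorithm is then $O(\min\{\alpha,\sqrt{\log r/\log\log r}\})$-competitive, where $r$ is the rank of the matrix of friendship probabilities. This is tight for $\alpha\le r^{1-\varepsilon}$, for any fixed $\varepsilon>0$. On Chung-Lu-Vu graphs the ratio is an *absolute constant*, and in that case we attain it in polynomial time. With the number of agents in place of $r$, the bound holds for all independent non-negative symmetric valuations.

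## 1 Introduction

A summer school opens with a dinner. From the registration forms, the organizer can estimate how likely any two students are to be friends. The students drift in one by one, spot their friends in the room, and sit down for the rest of the evening. By dessert it is clear what the best seating plan would have been. How much of its value could the organizer have secured with her estimates?

Without estimates, the worst-case answer for deterministic algorithms is known. If tables seat $\alpha$ people, the greedy rule secures a $1/\alpha$ fraction of the optimal social welfare, and no deterministic rule guarantees more than $1/(\alpha-1)$ [12]. Cohen and Agmon [9] proposed using predictions of friendships. They studied a greedy algorithm, MPCF, on the Chung-Lu-Vu (CLV) random graph model [8], where they compared it with other online algorithms. This leaves open whether predictions remove the factor $\alpha$ that separates online algorithms from the optimum.

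We answer this question for all random graphs with independent edges. Our benchmark is a *prophet* who sees the whole graph before partitioning it. We combine the predictions of [9] with the arrival model of [12], in which an agent sees her friendships with earlier agents. In [9] these remain hidden, and then no ratio depending only on $\alpha$ is possible. Call a random arrival order *balanced* if it is independent of the graph and each of any two agents comes first with at least constant probability. Put
$$\psi(r)=\sqrt{\ln(r+16)/\ln\ln(r+16)}.$$
We introduce the algorithm *Hosts and Posted Prices* (HPP) and prove the following for balanced orders.

- If the matrix of friendship probabilities has rank $r$, HPP is $O(\min\{\alpha,\psi(r)\})$-competitive, whatever the number $n$ of agents. Predictions that err by a factor $\eta$ cost a factor $O(\eta^3)$ (Theorem 6).
- CLV graphs have rank one. For them, a polynomial-time version of HPP has a constant ratio for all $n$ and $\alpha$ (Theorem 7).
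- For arbitrary independent non-negative edge weights, HPP is $O(\min\{\alpha,\psi(n)\})$-competitive (Theorem 8).

The first and third bounds are optimal up to constants when $\alpha\le r^{1-\varepsilon}$ and $\alpha\le n^{1-\varepsilon}$, respectively, even for algorithms that choose the order (Theorem 9). With either predictions or a balanced order alone, the ratio remains $\Omega(\alpha)$ (Theorem 10). Outside the CLV model we make no claim about running time. Our constants are large and have not been optimized.

## 2 Related Work

Our games are additively separable hedonic games [4] with bounded coalitions, studied offline by Levinger et al. [16]. Flammini et al. [12] introduced the online problem. Bullinger and Romen [5] consider uniformly random arrivals with valuations of either sign and obtain a ratio linear in $n$. Bullinger et al. [6] obtain constant ratios for fractional hedonic games by forming matchings. For our objective, matchings can lose a factor of order $\alpha$.

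The case $\alpha=2$ of our problem is the prophet inequality for matching with vertex arrivals, where Ezra et al. [10] achieve ratio 2. Their result yields ratio $O(\alpha)$ for general $\alpha$, and we know of no better earlier bound, even for CLV graphs in uniformly random order. Rubinstein [19] gives polylogarithmic prophet inequalities for all downward-closed constraints. These do not apply here, because selecting edges online may merge coalitions that already exist. Our condition on the order corresponds to the pairwise case of the uniform-induced-ordering property of Kesselheim et al. [13]. They show that this case is too weak for the classical secretary problem.

We borrow several tools. HPP rounds an ex-ante relaxation in the spirit of Alaei [2], and its analysis splits welfare into revenue and utility as in [11, 14]. Lemma 3 combines forest rounding [15] with the random-ordering argument for target set selection [1]. Lemma 4 is a single-scale relative of the sensitivity bounds for truncated losses of Musco et al. [17]. Our lower bound follows the familiar pattern of many groups, each valuable only rarely (see, e.g., [14]). The main new step is the comparison of the relaxation with the prophet.

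## 3 Partitioning Friends Against a Prophet

Let $N=[n]$ be the set of agents and let $2\le\alpha\le n$. Each pair has a weight $w_{ij}=w_{ji}\ge0$, and $w_{ii}=0$. Weights of different pairs are independent and take finitely many values (but see Remark 1). Agent $i$'s utility for a set $C$ is $v_i(C)=\sum_{j\in C}w_{ij}$. Its mean $\varphi_i(C)=\mathbb E\,v_i(C)$ is the coalitional friends predictor that [9] uses for random graphs.

Let $w(C)$ be the total weight of the pairs inside $C$, and let $\lambda(C)=\mathbb E\,w(C)$. For a partition $\pi$, the quantity $w(\pi)=\sum_{C\in\pi}w(C)$ is half of its social welfare. Set
$$\mathrm{OPT}=\mathbb E\max_{\pi\in\Pi_\alpha}w(\pi),$$
where $\Pi_\alpha$ consists of the partitions into coalitions of size at most $\alpha$. For a vector $q$ we write $q(C)=\sum_{i\in C}q_i$.

In a *friendship instance*, $w_{ij}\in\{0,1\}$ equals 1 with probability $p_{ij}$. Its *rank* is the least $r\ge1$ such that some real matrix of rank at most $r$ agrees with $(p_{ij})$ off the diagonal. Thus $r\le n$ always. The CLV model, where $p_{ij}=p_ip_j$ with $p_i\in[0,1]$, has rank one. A degree-corrected block model with $r$ communities has rank at most $r$.

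An online algorithm knows $N$ and the predicted distributions of the weights, which are correct unless we say otherwise. An arriving agent reveals her identity and her weights to earlier agents. She must then irrevocably join an existing coalition or start a new one. The algorithm is *$c$-competitive* if its output satisfies $\mathbb E\,w(\pi)\ge\mathrm{OPT}/c$.

The arrival order is *$\beta$-balanced* if it is independent of the weights and of the algorithm's coins, and $\mathbb P[i\text{ precedes }j]\ge\beta$ for all $i\ne j$. A uniformly random order is $\frac12$-balanced, and so is any fixed order reversed on a fair coin. HPP does not need to know $\beta$ or the distribution of the order.

## 4 Maximizing Social Welfare

HPP assigns some agents, the hosts, to tables using only the predictions. Everyone else chooses a table greedily, subject to a seat price. The hosts and prices come from a linear program.

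**Definition 1.** (Table) *A table $T$ consists of a set $A_T$ of candidate hosts, with $1\le|A_T|\le\alpha$, and for each $j\notin A_T$ an invitation rule $g_{T,j}$ that maps the possible values of $v_j(A_T)$ to $[0,1]$. The load $\ell_j(T)$ is 1 if $j\in A_T$, and $\mathbb E\,g_{T,j}(v_j(A_T))$ otherwise. We require $\sum_{j\notin A_T}\ell_j(T)\le\alpha$. The value of $T$ is*
$$\mathrm{val}(T)=\sum_{i\in A_T,\ j\notin A_T}y_{T,i,j},\qquad y_{T,i,j}=\mathbb E\big[w_{ij}\,g_{T,j}(v_j(A_T))\big].$$

Consider the program
$$\mathrm{LP}=\max\Big\{\sum_Tx_T\,\mathrm{val}(T)\ :\ x\ge0,\ \ \sum_Tx_T\,\ell_j(T)\le1\ \text{ for all }j\Big\}.\tag{1}$$
The tables with a given candidate set form a polytope on which values and loads are affine. It suffices to use its vertices, so (1) is a finite linear program. We discard tables of value zero.

---
**Algorithm 1: Hosts and Posted Prices**

1. Solve (1) for the predicted instance. Let $h=\lfloor\alpha/2\rfloor$ and draw $U$ uniformly from $[0,1]$.
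2. Open each table $T$ independently with probability $x_T/4$. Give each open table $h$ guest seats of price $\tau_T=U\cdot\mathrm{val}(T)/\alpha$.
3. Each open table nominates $\min\{h,|A_T|\}$ of its candidates, uniformly at random. A nominated agent is a *host* of the first table that nominates her. All other agents are *guests*.
4. **while** an agent $j$ arrives **do**
5. &emsp; **if** $j$ is a host **then** seat her at her table.
6. &emsp; **else** among the open tables with a free guest seat, maximize $v_j(C_T)-\tau_T$, where $C_T$ is the set now seated at $T$ (ties broken in a fixed order). Seat $j$ there if the maximum is positive. Otherwise she stays alone.
7. **Output:** the resulting partition.
---

Every coalition has at most $2h\le\alpha$ members. The prices only steer the guests and are not deducted from welfare.

The program (1) need not bound OPT from above, since it chooses hosts without seeing the graph. We compare the two through duality. There is a vector $q\ge0$ with $q(N)=\mathrm{LP}$ such that every table satisfies
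$$\sum_{j\notin A_T}\mathbb E\big[(v_j(A_T)-q_j)\,g_{T,j}(v_j(A_T))\big]\le q(A_T).\tag{2}$$
We fix such a $q$ and record three consequences.

**Lemma 1.** *(a) If $|A|\le\alpha$ and $q(A)<\theta\alpha$, then $\sum_{j\notin A}\mathbb P[v_j(A)\ge q_j+\theta]\le q(A)/\theta$.*

*(b) If $|C|\le\alpha$, then $\lambda(C)\le2q(C)$.*

*(c) Let $\pi\in\Pi_\alpha$ depend arbitrarily on the weights, and let $M_j$ be the largest weight between $j$ and a member of her coalition. Then $\mathbb E\sum_jM_j\le2\,\mathrm{LP}$. In particular, $\mathbb E\max_{i,j}w_{ij}\le\mathrm{LP}$ and $\mathrm{OPT}\le(\alpha-1)\mathrm{LP}$.*

*Proof.* (a) Let $\Sigma$ be the sum, which we may assume is positive. Take the candidates $A$, and invite $j$ with probability $\min\{1,\alpha/\Sigma\}$ when $v_j(A)\ge q_j+\theta$. By (2), $\theta\min\{\Sigma,\alpha\}\le q(A)<\theta\alpha$, so $\theta\Sigma\le q(A)$.

(b) Split $C$ into two sides with expected weight at least $\lambda(C)/2$ between them. Take one side as candidates, always invite the other, and apply (2).

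(c) Let each $j$ with $M_j>0$ point to a member of her coalition attaining $M_j$. For each $i$, take the table with candidate set $\{i\}$ and rules $g_j(z)=\mathbb P[j\text{ points to }i\mid w_{ij}=z]$. It is a valid table because fewer than $\alpha$ agents point to $i$. Summing (2) over $i$ gives $\mathbb E\sum_jM_j-q(N)\le q(N)$. The two consequences follow by putting the heaviest pair together, and from $w(C)\le\frac{\alpha-1}2\sum_{j\in C}M_j$. □

### 4.1 The Welfare of HPP under Noisy Predictions

We first show that HPP collects a constant fraction of the value of its plan. Let $\hat w$ denote weights drawn from the predicted distributions. Correct predictions correspond to $\hat w=w$ and $\eta=1$ below.

**Theorem 2.** (**HPP Rounds the Program**) *Suppose that $w$ and $\hat w$ can be coupled, independently across pairs, so that $\mathbb E[w_{ij}\mid\hat w_{ij}]\ge\hat w_{ij}/\eta$ for some $\eta\ge1$. Run HPP with any feasible solution $x$ of (1) for $\hat w$, under a $\beta$-balanced order. Then*
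$$\mathbb E\,w(\pi)\ge\frac{\beta^2}{1152\,\eta^2}\sum_Tx_T\,\mathrm{val}(T).$$

*Proof.* Condition on $\omega$, which consists of the order and all choices in lines 1–3. Let $\xi_T$ be the conditional probability that all guest seats of $T$ are eventually taken. Let $u_j$ be the maximum in line 6 if $j$ takes a guest seat, and $0$ otherwise. Then $w(\pi)$ is at least $\sum_ju_j$ plus the total price of the occupied guest seats. Since $h\ge\alpha/3$, an open table contributes at least $\xi_TU\,\mathrm{val}(T)/3$ to the expected total price.

For open $T$ and $j\notin A_T$, let $H_{T,j}$ be the set of hosts of $T$ who precede $j$, and put
$$\rho_{T,j}=\prod_{T'\ne T\text{ open}}(1-\ell_j(T')).$$
We claim that
$$\mathbb E[u_j\mid\omega]\ge\sum_{T\text{ open},\ j\notin A_T}(1-\xi_T)\Big(\frac{\rho_{T,j}}\eta\sum_{i\in H_{T,j}}y_{T,i,j}-\tau_T\ell_j(T)\Big)_+.\tag{3}$$
If $j$ is a candidate of an open table, every $\rho_{T,j}$ in the sum vanishes and (3) is trivial.

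Otherwise $j$ is a guest, and we introduce fictitious invitations. For each open $T$, form a score by summing $\hat w_{ij}$ over $i\in H_{T,j}$ and fresh independent copies of $\hat w_{ij}$ over the other $i\in A_T$. Let $T$ invite $j$ with probability $g_{T,j}(\text{score})$. Different tables have disjoint sets of hosts, so they invite independently, with probabilities $\ell_j(T)$. The greedy choice gives
$$u_j\ge\sum_{T\text{ open}}\mathbf 1[T\text{ has a free guest seat when }j\text{ arrives}]\cdot\mathbf 1[\text{only }T\text{ invites }j]\cdot\big(v_j(H_{T,j})-\tau_T\big)_+.$$
The first indicator depends only on weights among earlier agents. It is therefore independent of the other two factors, and its mean is at least $1-\xi_T$. For $i\in H_{T,j}$, the coupling gives
$$\mathbb E\big[w_{ij}\mathbf 1[\text{only }T\text{ invites }j]\ \big|\ \omega\big]\ge\rho_{T,j}\,y_{T,i,j}/\eta.$$
Together with $\mathbb E X_+\ge(\mathbb EX)_+$, this proves (3).

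Define
$$Z_T=\frac1{\eta\,\mathrm{val}(T)}\sum_{j\notin A_T}\rho_{T,j}\sum_{i\in H_{T,j}}y_{T,i,j}\in[0,1],$$
which does not depend on $U$. Sum (3) over $j$, use $\sum_{j\notin A_T}\ell_j(T)\le\alpha$, and add the prices. This yields
$$\mathbb E[w(\pi)\mid\omega]\ge\sum_{T\text{ open}}\mathrm{val}(T)\min\{U/3,\ (Z_T-U)_+\}.$$
The average of the minimum over $U$ is $Z_T^2/8$.

Now condition only on $T$ being open, and fix $i\in A_T$ and $j\notin A_T$. Agent $i$ precedes $j$ with probability at least $\beta$, and $T$ nominates her with probability at least $1/3$. These events are independent of each other and of the other tables. By the constraints of (1), $i$ is a candidate of another open table with probability at most $1/4$, and $\mathbb E[1-\rho_{T,j}]\le1/4$. Hence $\rho_{T,j}\mathbf 1[i\in H_{T,j}]$ has mean at least $\beta/6$, and $Z_T$ has mean at least $\beta/(6\eta)$. By Jensen's inequality,
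$$\mathbb E\,w(\pi)\ge\sum_T\frac{x_T}4\,\mathrm{val}(T)\cdot\frac18\Big(\frac\beta{6\eta}\Big)^2.\qquad\square$$

### 4.2 Competitiveness of HPP for Graphs of Rank $r$

It remains to bound OPT in terms of LP. The prophet can beat LP by much more than a factor $K$ only by finding sets in which every agent has about $K$ times more friends than $q$ accounts for. We show that such a set can be regrown from a $1/K$ fraction of its members, the *seeds*. Lemma 1 limits the number of ways to regrow it, and the rank limits the number of plausible seeds. The bound results from balancing the cost $(\ln r)/K$ of naming the seeds against the log-improbability $K\ln K$ of the remaining edges.

We use two standard inequalities. First, a sum $X$ of independent $[0,1]$-valued variables with $\mathbb EX\le b$ satisfies the Chernoff bound
$$\mathbb P[X\ge Kb]\le(e/K)^{Kb}\qquad(K\ge1).\tag{4}$$
Second, say that a set of variables *certifies* an event if their realized values force it. The van den Berg–Kesten–Reimer (BKR) inequality [3, 18] concerns finitely many independent, finitely valued variables. It states that the probability that given events are certified by pairwise disjoint sets is at most the product of their probabilities.

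The next lemma is deterministic and allows arbitrary weights. We write $C_{<t}=C_1\cup\dots\cup C_{t-1}$.

**Lemma 3.** *Let $K$ be a positive integer. Suppose that each $i\in C$ has numbers $0<a_i\le b_i$ and $c_i\ge0$, such that $w_{ij}\le a_i$ for all $j\in C$ and $v_i(C)\ge(2K+6)b_i$. Then there are a partition of $C$ into possibly empty layers $C_1,\dots,C_K$, a set of seeds $S\subseteq C$ with $c(S)\le7c(C)/K$, and sets $E_i,E_i'$ of edges inside $C$ at each $i$, such that:*

1. *all $2|C|$ edge sets are pairwise disjoint;*
2. *$E_i$ has weight at least $a_i$, and $E_i'$ has weight at least $Kb_i$;*
3. *if $i\in C_t\setminus S$, then every edge of $E_i$ leads to $C_{<t}$.*

*Proof.* We first give each edge an owner. Split its weight equally between its endpoints. While the split edges contain a cycle, shift a common amount of weight around the cycle until some edge belongs to one endpoint entirely. No agent's total changes. The remaining split edges form a forest. Root it and give each such edge to its parent endpoint. Each agent loses part of at most one edge, so $i$ owns weight at least $v_i(C)/2-a_i\ge(K+2)b_i$.

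Place the agents in independent uniformly random layers. Let $a_iX_i$ be the weight of the edges that $i$ owns and that lead to earlier layers. Call $i$ a seed if $X_i<1$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, we have $\mathbb E[e^{-X_i}\mid i\in C_t]\le e^{-(t-1)/2}$. Therefore
$$\mathbb P[i\in S]\le\frac1K\sum_{t\ge1}e^{1-(t-1)/2}<\frac7K.$$
Fix an outcome with $c(S)\le7c(C)/K$. Let $E_i$ be a minimal set of edges owned by $i$ with weight at least $a_i$, chosen among those leading to earlier layers if $i\notin S$. Its weight is at most $2a_i$. Let $E_i'$ consist of the other edges owned by $i$. □

For the rest of this subsection, consider a friendship instance of rank $r$. Given a positive integer $\theta$, put $k_i=\lceil q_i\rceil+\theta$ and call $k(A)$ the *mass* of $A$. Given also a positive integer $m$, call $A$ *small* if $|A|\le\alpha$, $q(A)<\theta\alpha$ and $k(A)\le m$. Subsets of small sets are small. Write $\sigma_j(A)=\mathbb P[v_j(A)\ge k_j]$. By Lemma 1(a),
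$$\sum_{j\notin A}\sigma_j(A)\le m\quad\text{for every small }A.\tag{5}$$
Let $s_j$ be the maximum of $\sigma_j(A)$ over small sets $A\not\ni j$. Low rank allows us to move this maximum inside the sum in (5).

**Lemma 4.** *For every $k\ge1$, we have $\sum_{j:\,k_j=k}s_j\le4m(16r)^k$.*

*Proof.* Let $J=\{j:k_j=k,\ s_j>0\}$. Let $P$ be a matrix of rank at most $r$ that agrees with $(p_{ij})$ off the diagonal. For small $A$, define a function on $J$ by
$$f_A(j)=\sum_{B\subseteq A,\ |B|=k}\ \prod_{i\in B}P_{ji}.$$
It is a sum of pointwise products of $k$ columns of $P$. Hence all the $f_A$ lie in one space of dimension at most $r^k$.

For $j\in J\setminus A$ we claim that
$$\sigma_j(A)\le\min\{1,f_A(j)\}\le15^k\sigma_j(A).\tag{6}$$
Let $W=v_j(A)$ and $\mu=\mathbb EW$. Then $f_A(j)=\mathbb E\binom Wk$, which gives the left inequality. If $\mu>2k$, Cantelli's inequality gives $\mathbb P[W\le\mu/2]\le1/(1+\mu/4)\le2/3$. Then $\sigma_j(A)\ge1/3$, and the right inequality follows. If $\mu\le2k$, expose the summands of $W$ until the $k$-th success. The remaining sum is stochastically at most $W$, so
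$$f_A(j)\le\sigma_j(A)\,\mathbb E[2^W\mid W\ge k]\le\sigma_j(A)\,2^ke^\mu\le15^k\sigma_j(A).$$
This proves (6). Since $|A|\le m$, (5) and (6) give
$$\sum_{j\in J}\min\{1,|f_A(j)|\}\le Q:=16^km.$$

For each $i\in J$, let $f_i=f_A$ for a set $A$ attaining $s_i$, so that $f_i(i)\ge s_i$. Sample each $j\in J$ independently with probability $s_j/(2Q)$. Call a sampled $i$ *good* if
$$\sum_{j\ne i\text{ sampled}}\frac{\min\{1,|f_i(j)|\}}{s_j}<1.$$
This sum has mean at most $1/2$, so $i$ is good with probability at least $s_i/(4Q)$. For good $i$, every numerator is below $s_j\le1$ and hence equals $|f_i(j)|$. Thus the matrix $(f_i(j)/s_j)$, restricted to good indices, is strictly diagonally dominant and so nonsingular. There are therefore at most $r^k$ good indices. Taking expectations gives $\sum_{i\in J}s_i\le4Qr^k$. □

Let $K$ be the least positive integer with
$$K^2(\ln K-7)\ge7\ln(32r).\tag{7}$$
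Then $K=O(\psi(r))$. A *$\theta$-core* is a nonempty set $C$ with $|C|\le\alpha$ and $q(C)<\theta\alpha$, such that
$$v_i(C)\ge(2K+6)\big(k_i+\varphi_i(C)\big)\quad\text{for all }i\in C.\tag{8}$$

**Lemma 5.** *For all positive integers $\theta$ and $m$, the expected number of $\theta$-cores of mass $m$ is at most $e^{-m}$.*

*Proof.* Apply Lemma 3 to such a core, with $a_i=c_i=k_i$ and $b_i=k_i+\varphi_i(C)$. We obtain a tuple $(C_1,\dots,C_K,S)$ with $k(S)\le7m/K$. For this tuple, the following events are certified by disjoint sets of edges:

- $v_i(C)\ge k_i$, for each $i\in S$;
- $v_i(C_{<t})\ge k_i$, for each $t$ and each $i\in C_t\setminus S$;
- $v_i(C)\ge Kb_i$, for each $i\in C$.

Fix any tuple with $C$ small and of mass $m$. By BKR and (4), this happens with probability at most
$$(e/K)^{Km}\ \prod_{i\in S}s_i\ \prod_{t=1}^K\ \prod_{i\in C_t\setminus S}\sigma_i(C_{<t}).\tag{9}$$

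We sum (9) over all tuples. Fix the seeds and their layers, and sum over the sets $C_t\setminus S$ in the order $t=K,K-1,\dots,1$. For any small $C_{<t}$, the sum over $C_t\setminus S$ is at most $\prod_{i\notin C_{<t}}(1+\sigma_i(C_{<t}))\le e^m$, by (5). The non-seeds thus contribute at most $e^{Km}$.

Each seed has $K$ possible layers, so by Lemma 4 the seeds contribute
$$\sum_{k(S)\le7m/K}\ \prod_{i\in S}Ks_i\ \le\ (32r)^{7m/K}\prod_{i\in N}\big(1+Ks_i(32r)^{-k_i}\big)\ \le\ (32r)^{7m/K}e^{4Km}.$$
The total is at most $\big[(32r)^{7/K}(e^6/K)^K\big]^m$, which is at most $e^{-Km}$ by (7). □

We can now prove our main result.

**Theorem 6.** (**Prophet Inequality for Friends Partitioning**) *Every friendship instance of rank $r$ satisfies $\mathrm{OPT}=O(\min\{\alpha,\psi(r)\})\cdot\mathrm{LP}$. Consequently, under a $\beta$-balanced order:*

1. *HPP is $O(\beta^{-2}\min\{\alpha,\psi(r)\})$-competitive on friendship instances of rank $r$.*
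2. *Suppose that HPP is run on predicted probabilities $\hat p$ of rank $r$, while the true friendships are independent with $\hat p_{ij}/\eta\le p_{ij}\le\eta\,\hat p_{ij}$. Then it is $O(\eta^3\beta^{-2}\min\{\alpha,\psi(r)\})$-competitive.*

*All implied constants are absolute.*

*Proof.* The bound in terms of $\alpha$ is in Lemma 1(c). For the other bound, take an optimal partition of the realized graph and delete the agents of utility zero. By Lemma 1(c), at most $2\,\mathrm{LP}$ agents remain in expectation.

For a remaining coalition $C$, set $\theta=\lfloor q(C)/\alpha\rfloor+1$. Then $q(C)<\theta\alpha$ and $k(C)\le2q(C)+2|C|$. Repeatedly remove an agent who violates (8) with respect to the current set. Each pair contributes to the term $\varphi_i$ of at most one removed agent. By Lemma 1(b), the number of edges lost is therefore at most
$$(2K+6)\big(k(C)+\lambda(C)\big)\le(2K+6)\big(4q(C)+2|C|\big).$$
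What is left is either empty or a $\theta$-core of some mass $m\ge\theta$, which has at most $m^2$ edges. Summing over coalitions and applying Lemma 5,
$$\mathrm{OPT}\le8(2K+6)\,\mathrm{LP}+\sum_{m\ge1}m^3e^{-m}\le8(2K+6)\,\mathrm{LP}+7.$$

To remove the additive term, let $\mu=\lambda(N)$. By Lemma 1(c), LP is at least the probability that the graph has an edge, so $\mathrm{LP}\ge1-e^{-\mu}\ge\min\{1,\mu\}/2$. If $\mu\ge1$, then $7\le14\,\mathrm{LP}$. If $\mu<1$, then $\mathrm{OPT}\le\mu\le2\,\mathrm{LP}$. This proves the first assertion, and Theorem 2 gives part 1.

For part 2, generate $w_{ij}$ and $\hat w_{ij}$ from a common uniform variable. Then $\mathbb E[w_{ij}\mid\hat w_{ij}]\ge\hat w_{ij}/\eta$, so Theorem 2 applies. Likewise $\mathbb E[\hat w_{ij}\mid w_{ij}]\ge w_{ij}/\eta$. Evaluating the optimal partition for $w$ under $\hat w$ shows that the predicted instance has optimum at least $\mathrm{OPT}/\eta$. Now apply the first assertion to the predicted instance. □

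#### 4.2.1 Polynomial Time for the CLV Model

Only line 1 of HPP is computationally demanding. For rank one it can be approximated efficiently.

**Theorem 7.** (**A Constant Ratio for CLV Graphs**) *For CLV instances with known rational $p_1,\dots,p_n$ and a $\beta$-balanced order, there is a polynomial-time $O(\beta^{-2})$-competitive algorithm, for all $n$ and $\alpha$.*

*Proof.* Assume $p_1\ge\dots\ge p_n$ and $p_2>0$. Replace each $p_i<p_2/n^2$ by zero. This removes at most $p_1p_2/2\le\mathrm{OPT}/2$ edges in expectation. Round the other $p_i$ down to powers of two. The new instance has $O(\log n)$ distinct parameters and optimum at least $\mathrm{OPT}/8$. We use it as the prediction, so Theorem 2 applies with $\eta=1$. By Theorem 6, it suffices to solve its program (1) within a constant factor in expectation.

Split $N$ uniformly at random into $N_1$ and $N_2$. Let $\mathrm{LP}'$ be the value of (1) when candidates must lie in $N_1$ and only agents of $N_2$ are invited. Given any table, restrict its candidates to $N_1$ and its invitations to $N_2$, and replace each rule by its conditional expectation given $v_j(A_T\cap N_1)$. No load increases, and each term $y_{T,i,j}$ survives with probability $1/4$. Hence $\mathbb E\,\mathrm{LP}'\ge\mathrm{LP}/4$.

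The dual constraints of $\mathrm{LP}'$ read $\Gamma_q(A)\le q(A)$ for $A\subseteq N_1$ with $|A|\le\alpha$. Here $\Gamma_q(A)$ is the largest possible left side of (2). Computing it is a fractional knapsack problem of polynomial size, whose dual gives
$$\Gamma_q(A)=\min_{\theta\ge0}\Big(\alpha\theta+\sum_{j\in N_2}\mathbb E\,(v_j(A)-q_j-\theta)_+\Big).\tag{10}$$

Sort $A$ by decreasing parameter. Its *profile* consists of $|A|$ and the parameters in positions $1,2,4,8,\dots$. A profile is essentially a monotone sequence of length $O(\log n)$ over $O(\log n)$ values, so there are polynomially many. Given $q\ge0$, find for each profile a set $A'\subseteq N_1$ of least $q(A')$, by dynamic programming over the sorted agents. Test the constraint of each such set.

Suppose that all tests pass, and let $A$ have the same profile as $A'$. There is a power of two between $t$ and $2t-1$, so the $t$-th parameter of $A'$ is at least the $(2t-1)$-th parameter of $A$. Hence $v_j(A')$ stochastically dominates both $v_j(A_{\rm odd})$ and $v_j(A_{\rm even})$, where $A$ is split by parity of position. By (10),
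$$\Gamma_{2q}(A)\le\Gamma_q(A_{\rm odd})+\Gamma_q(A_{\rm even})\le2\Gamma_q(A')\le2q(A')\le2q(A).$$
Thus we either find a violated constraint or learn that $2q$ is feasible.

Following Carr and Vempala [7], run the ellipsoid method with this oracle and the added constraint $q(N)\le\Lambda$. A run either shows $\mathrm{LP}'\le2\Lambda$, or returns polynomially many tables that support a solution of value above $\Lambda$. Binary search on $\Lambda$ yields a solution of value at least $\mathrm{LP}'/3$. □

### 4.3 Competitiveness of HPP for Arbitrary Weights

With general weights, one coalition may involve many scales. We handle this by passing to a subset in which no agent's utility is far below the average.

**Theorem 8.** (**Prophet Inequality for Weighted Friendships**) *For independent non-negative weights with known distributions and a $\beta$-balanced order, HPP is $O(\beta^{-2}\min\{\alpha,\psi(n)\})$-competitive.*

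*Proof.* By Theorem 2 and Lemma 1(c), it suffices to show $\mathrm{OPT}=O(\psi(n))$ after scaling to $\mathrm{LP}=1$. Let $K=\lceil c\,\psi(n)\rceil$ for a large absolute constant $c$, and let $L=9\log_2n$.

*Truncation.* The largest weight has mean at most 1. So for each pair, with probability at least $1/2$ no other pair has weight above 2. By independence,
$$\tfrac12\sum_{i<j}\mathbb E\big[w_{ij}\mathbf 1[w_{ij}>2]\big]\le\mathbb E\max_{i,j}w_{ij}\le1.$$
Replace all weights above 2 by zero. This lowers OPT by at most 2, and the inequalities of Lemma 1 remain true with the same $q$.

*Finding a dense subset.* Take an optimal partition, with $M_i$ as in Lemma 1(c). Let $z_i$ be the least number of the form $2^t/n$, with integer $t\ge0$, that is at least $M_i$. Then $z_i\le2M_i+1/n$ and $z_i<4$, so $z_i$ has at most $L$ possible values. Put $\Phi(C)=q(C)+z(C)+\lambda(C)$. By Lemma 1(b,c), the sum of $\Phi$ over the coalitions has mean at most 8.

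Let $H_m$ be the $m$-th harmonic number, and put $\gamma(m)=1+m/\alpha+H_m/H_n$. This lies in $[1,3]$ for $0\le m\le\alpha$. Suppose that some coalition $C^*$ has $w(C^*)>3(4K+12)\Phi(C^*)$. Choose a nonempty $C\subseteq C^*$ maximizing
$$\kappa=\frac{w(C)}{\Phi(C)\,\gamma(|C|)},$$
so that $\kappa\ge4K+12$. Write $m=|C|$ and $\delta=1/\alpha+1/(mH_n)$. Comparing $C$ with $C\setminus\{i\}$ gives
$$v_i(C)\ge\kappa\big[\Phi(C)\gamma(m)-\Phi(C\setminus\{i\})\gamma(m-1)\big]\ge\kappa\big[\delta\Phi(C)+q_i+z_i+\varphi_i(C)\big].$$
Let $\theta$ be the power of two in $(\delta\Phi(C),2\delta\Phi(C)]$. It lies in $[n^{-2},22n]$, so it too has at most $L$ possible values. For all $i,j\in C$ we have
$$q(C)<\theta\min\{\alpha,mL\},\qquad w_{ij}\le z_i,\qquad v_i(C)\ge(2K+6)\big(\theta+q_i+z_i+\varphi_i(C)\big).\tag{11}$$
In particular, $m\ge2K$.

*Counting.* Fix $m\le\alpha$. We bound the probability that some $C$ of size $m$, with some allowed values of $\theta$ and $(z_i)_{i\in C}$, satisfies (11). Apply Lemma 3 with $a_i=\theta+q_i+z_i$, $b_i=a_i+\varphi_i(C)$ and $c_i=1$. Each $E_i'$ certifies that $\sum_{j\in C}\min\{w_{ij},z_i\}\ge Kb_i$. By (4), this event has probability at most $(e/K)^{Kb_i/z_i}\le(e/K)^K$. For $i\in C_t\setminus S$, the set $E_i$ certifies that $v_i(C_{<t})\ge q_i+\theta$. By Lemma 1(a) and (11), the probabilities of the latter events sum to at most $mL$ over all $i\notin C_{<t}$.

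Now use BKR and sum as in Lemma 5. There are at most $L^{m+1}$ choices of $\theta$ and $z$, and at most $(Kn+1)^{7m/K}$ choices of seeds with their layers. Extract a factor $L$ from the probability of each non-seed. Each layer then sums to at most $e^m$, so the non-seeds contribute at most $L^me^{Km}$. The probability in question is at most
$$\Big[L^3\,(Kn+1)^{7/K}\,(e^2/K)^K\Big]^m.$$
If $c$ is large enough, then for all $n\ge2$ the bracket is at most $K^{-K/2}$, and the sum over $m\ge2K$ is at most $2K^{-K^2}\le n^{-2}$.

So with probability at least $1-n^{-2}$, every coalition satisfies $w(C^*)\le3(4K+12)\Phi(C^*)$. The total truncated weight never exceeds $n^2$. Hence the original instance has $\mathrm{OPT}\le2+24(4K+12)+1$. □

**Remark 1.** (Continuous Weights) *Theorem 8 extends to any distributions with finite means. Round the weights down to finitely many values so that at least half of OPT is kept, and apply Theorem 2 with $\eta=1$.*

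### 4.4 Optimality of HPP

We next show that the function $\psi$ cannot be improved. The instance has very many potential cliques, and a coalition can be prepared for only a few of them.

**Theorem 9.** (**A Matching Lower Bound**) *Let $d$ be an integer with $2\le d\le\alpha$, and let $n\ge1000\,\alpha\,d^{d^2}$. Some friendship instance with $n$ agents forces every online algorithm to have ratio at least $(d-1)/320$, even if the algorithm is randomized and chooses the order adaptively. Hence, for fixed $\varepsilon>0$, fixed $\beta\in(0,\frac12]$ and $2\le\alpha\le r^{1-\varepsilon}$, the optimal ratio for instances of rank at most $r$ under $\beta$-balanced orders is*
$$\Theta\Big(\min\Big\{\alpha,\ \sqrt{\log r/\log\log r}\Big\}\Big).$$

*Proof.* Let $\delta=d^{-d(d-1)/2}$ and $D=d/\delta$, so that $D^2\le d^{d^2}$. Draw $R=\lceil n/(8d\delta)\rceil\le n/(7d\delta)$ independent uniformly random $d$-subsets of $N$, called *blocks*. Set $p_{ij}=1/d$ if $i$ and $j$ share a block, and $p_{ij}=0$ otherwise.

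*The blocks are locally sparse.* We show that, with probability at least $31/32$,
$$\sum_{\text{blocks }B}(|B\cap X|-1)_+\le2|X|\quad\text{whenever }|X|\le4\alpha.\tag{12}$$
Fix $X$ of size $s\ge1$, and put $z=n/(Ds)\ge1$. Since $zds/n\le1$,
$$\mathbb E\,z^{(|B\cap X|-1)_+}\le1+\sum_{t\ge2}z^{t-1}\frac{(ds/n)^t}{t!}\le1+z(ds/n)^2.$$
The product over all blocks is at most $e^s$, because $Rd^2\le Dn$. By Markov's inequality and a union bound, (12) fails with probability at most
$$\sum_{s=1}^{4\alpha}(en/s)^s\,e^s\,z^{-2s}=\sum_{s=1}^{4\alpha}(e^2D^2s/n)^s\le\frac1{32}.$$

*The prophet.* Draw an Erdős–Rényi graph with edge probability $1/d$, independently of the blocks, and keep the edges that lie inside blocks. A block is *complete* if it is a clique, which has probability $\delta$. For each complete block, form a coalition from its members that lie in no other complete block. Let $Y\le n(d-1)/2$ be the resulting number of edges.

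Condition on a block $B$ and on its being complete, and fix $i,j\in B$. Another block meets $B$ in two or more agents with probability at most $d^4/(2n^2)$. If it meets $B$ in one agent, it is complete with probability $\delta$. So some other complete block contains $i$ or $j$ with probability at most
$$R\Big(\frac{2d\delta}n+\frac{d^4}{2n^2}\Big)\le\frac12.$$
Thus $\mathbb EY\ge\frac12R\delta\binom d2\ge n(d-1)/32$. Families of blocks violating (12) contribute at most $n(d-1)/64$ to this mean. We can therefore fix blocks that satisfy (12) and have $\mathrm{OPT}\ge n(d-1)/64$.

*Online algorithms.* Let $\nu_j(C)$ count the agents of $C\setminus\{j\}$ who share a block with $j$. We claim that
$$\sum_{j\in N}(\nu_j(C)-2)_+\le3d|C|\quad\text{whenever }|C|\le\alpha.\tag{13}$$
For $j\notin C$, let $t_j$ be the number of blocks that contain $j$ and meet $C$. For $j\in C$, let $t_j=0$. Then
$$\nu_j(C)\le t_j+\sum_{B\ni j}(|B\cap C|-1)_+.$$
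By (12), the last term sums to at most $2d|C|$ over all $j$. Let $J$ be any set of at most $3\alpha$ agents with $t_j\ge3$. Applying (12) to $C\cup J$ gives $\sum_{j\in J}t_j\le2|C|+2|J|$, and so
$$|J|\le\sum_{j\in J}(t_j-2)\le2|C|<3\alpha.$$
Hence $J$ may be taken to contain all such agents, and (13) follows.

When $j$ arrives, her edges are independent of the past. Seating her gains at most $2+\sum_C(v_j(C)-2)_+$ edges, where $C$ ranges over the current coalitions. The conditional mean of this gain is at most $2+\frac1d\sum_C(\nu_j(C)-2)_+$. This expression only grows if we use the final coalitions instead. Summing over $j$ and using (13) gives $\mathbb E\,w(\pi)\le5n$, which proves the first assertion.

For the second, take $n=r$ and $d=\min\{\alpha,\lfloor c_\varepsilon\psi(r)\rfloor\}$ with $c_\varepsilon>0$ small. For large $r$ we have $1000\,d^{d^2}\le r^\varepsilon$, so the first assertion applies. Theorem 6 gives the upper bound. □

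Finally, we examine the assumptions of our model.

**Theorem 10.** (**The Assumptions Are Needed**) *The following lower bounds hold for randomized algorithms.*

1. *Under a fixed, known order, the ratio is at least $(\alpha-1)/9$, even on CLV instances with known parameters.*
2. *Without predictions, the ratio is at least $\lfloor\alpha/2\rfloor/2$ under some $\frac12$-balanced order. The same holds if the distribution is known but friendships may be correlated.*
3. *If friendships are never revealed, the ratio is $\Omega(n/\alpha)$, even on CLV instances and under any order independent of the graph.*

*Proof.* (1) Let $t=\alpha^5$. First come $(\alpha-1)t$ *leaves* with parameter $1/(\alpha\sqrt t)$, and then $t$ *hubs* with parameter $\alpha/\sqrt t$. There are at most $t/2$ edges among the leaves in expectation. A hub $j$ gains, in conditional expectation, at most
$$1+\sum_C\mathbb E\binom{v_j(C)}2\le1+\frac12\max_C\varphi_j(C)\cdot\varphi_j(N)\le1+\frac{\alpha^3(\alpha^2+\alpha)}{2t}\le2.$$
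So an online algorithm obtains at most $5t/2$.

A given leaf is adjacent to a given hub and to no other hub with probability at least $1/(et)$. Divide the leaves into $\alpha-1$ groups of size $t$. Each hub has such a private leaf in a given group with probability at least $1-e^{-1/e}>0.3$. Hence $\mathrm{OPT}\ge0.3(\alpha-1)t$.

(2) Let $h=\lfloor\alpha/2\rfloor$ and $t=\alpha^2$. Place $t$ disjoint copies of the complete bipartite graph $K_{h,h}$ uniformly at random between two sides of $ht$ agents each. A fair coin decides which side arrives first. That side is partitioned independently of the graph. For an agent on the other side, the expected number of pairs of her friends who share a coalition is at most $\binom h2(\alpha-1)/(ht-1)\le1$. She therefore gains at most 2 in expectation. The algorithm obtains at most $2ht$, while every such graph has optimum $h^2t$. By averaging, the bound also holds for some fixed graph.

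(3) Take $p_i=1/\sqrt n$ for all $i$. A partition chosen independently of the graph has at most $(\alpha-1)/2$ internal edges in expectation. The graph has $\Omega(n)$ isolated edges in expectation, and the prophet collects them all. □

## 5 Conclusions and Future Work

For independent friendships that are seen upon arrival, predictions and a single coin flip in the arrival order together reduce the competitive ratio from $\Theta(\alpha)$ to $O(\min\{\alpha,\psi(r)\})$. On CLV graphs, and on block models with a bounded number of communities, the resulting loss against the prophet is independent of both the population and the coalition size.

Several questions remain. Our lower bound requires $\alpha\le r^{1-\varepsilon}$, and the ratio may be smaller for larger coalitions. We have not determined the best constant for CLV graphs, or whether a constant ratio can be attained in polynomial time for every fixed rank. It would also be useful to know whether a single sampled graph can replace the predicted probabilities, and which limited forms of correlation preserve our bounds.
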